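# THE SMALLEST SECOND ORDER TERM FOR A GIVEN INFLUENCE CURVE, WITH APPLICATION TO HUBERS AND TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Boos (1977) proposed ranking estimators that share an influence curve $\psi$ by the variance of the limiting distribution of $n(T_n-T(F)-n^{-1}\sum\psi(X_i))$. We ask how small this variance can be. For i.i.d. sampling from a fixed positive density with finite Fisher information $I_1$, we find all first and second order terms that a translation equivariant estimator can have, and hence the exact minimum. For symmetric $F$ and odd $\psi$ it is $\operatorname{Var}\psi'(X)/I_1$. Location-scale equivariant estimators are treated as well, when the information for scale is finite. The lower bound requires no differentiability of the estimator, and it has an exact counterpart for every $n\ge2$.

In the symmetric case the M-estimator exceeds the minimum by a factor equal to the reciprocal of its efficiency. A "Huber" studentized by the matching interquantile range differs from the trimmed mean only at order $n^{-5/4}$, and we find the scale estimate that makes the Huber best.

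## 1. Introduction.

Let $T_n$ be a location estimator based on a sample $X_1,\dots,X_n$ from $F$, with the origin placed at the quantity estimated. Write $\bar g=n^{-1}\sum g(X_i)$. If $T_n$ has influence curve $\psi$, its second order remainder is

$$R_n=n(T_n-\bar\psi).\tag{1.1}$$

Boos (1977) showed that for smooth functionals $R_n$ behaves like a quadratic form with a degenerate kernel $Q$. He suggested the limiting variance $2EQ^2$ as a way of choosing among estimators with the same $\psi$. He compared Hubers with trimmed means on this basis, and closed by suggesting that a better scale estimate might favor the Huber.

The criterion invites a question that does not seem to have been raised: *with $\psi$ given, which kernels are possible, and which is the smallest?* Without some constraint the answer is $Q=0$, since one may take $T_n=\bar\psi$. We show that equivariance determines $Q$ on the scores of the group and imposes nothing else.

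Second order distributions of particular estimators were obtained by Jurečková (1985) and Omelka (2010), among others. Jurečková and Sen (1990) showed how the starting value enters for one-step estimators. Relations between L- and M-estimators go back to Jaeckel (1971); see also Jurečková (1983). These works do not give lower bounds over all estimators.

The optimality theory of Rao (1961) and Efron (1975) concerns efficient estimators in smooth models, whereas our $\psi$ is arbitrary. Pfanzagl (1985) develops second order gradients for general models. The second order convolution theorem of Hirukawa, Taniguchi and Hallin (2026) concerns Edgeworth expansions of $\sqrt n\,T_n$ and not the law of (1.1).

Closest in method to our finite sample result is the projection inequality of Johnson and Barron (2004, Proposition 2.1) for functions of a sum. From it we borrow the idea of integrating a nonadditive part against the score. Kagan, Yu, Barron and Madiman (2013) use an ANOVA inequality to prove that $n$ times the Pitman variance decreases. Krishnan (2025) gives a different curvature refinement of the Cramér–Rao inequality.

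In Section 2 we characterize the attainable kernels and extend the resulting bound to estimators with no quadratic expansion. Section 3 gives the finite sample inequality and relates it to Rao's theory. Section 4 treats L- and M-statistics and answers Boos's closing question for symmetric $F$. All bounds refer to a fixed $F$, and the estimators attaining them depend on $F$.

## 2. Attainable Kernels.

Throughout, the $X_i$ are i.i.d. with a positive, absolutely continuous density $f$. Put
$$\ell_1=-f'/f,\qquad \ell_2=x\ell_1-1,\qquad I_j=E\ell_j^2 .$$
We treat two cases together.

- If $d=1$, we assume $I_1<\infty$, and "equivariant" refers to translations.
- If $d=2$, we assume $I_1,I_2<\infty$, and "equivariant" refers to all increasing affine maps.

Norms and inner products are those of $L^2(F)$ or $L^2(F\times F)$, and $L_0^2$ consists of the functions with mean zero. We always take $\psi\in L_0^2$. A *kernel* is a symmetric $Q\in L^2(F\times F)$ with $EQ(x,X)=0$ a.e., also regarded as an operator on $L_0^2$. Let
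$$G_n(g)=\sqrt n\,\bar g,\qquad U_n(Q)=n^{-1}\sum_{i\ne j}Q(X_i,X_j).$$
Recall that $U_n(Q)\xrightarrow{d}\sum\lambda_k(Z_k^2-1)$, where the $\lambda_k$ are the eigenvalues of $Q$ and the $Z_k$ are i.i.d. standard normal. This limit has variance $2\|Q\|^2$.

DEFINITION. The pair $(\psi,Q)$ is *attainable* if there are equivariant estimators $T_n$ and a constant $c$ with $R_n=c+U_n(Q)+o_p(1)$. □

The constant absorbs the diagonal of Boos's quadratic form when $E|Q(X,X)|<\infty$.

For $u\in\mathbb R^d$, with $u_2=0$ if $d=1$, put
$$a_u(x)=u_1+u_2x,\qquad \ell_u=a_u\ell_1-u_2,\qquad w_u=u_1+u_2\psi-a_u\psi'.$$
The coordinate directions give $w_1=1-\psi'$ and $w_2=\psi-x\psi'$. Let $\mathcal H_d$ be the set of $\psi$ having a locally absolutely continuous version for which every $w_u$ belongs to $L^2_0$.

If $g$ is locally absolutely continuous and $g,\,a_ug'\in L^2(F)$, then
$$E\,a_ug'=\langle g,\ell_u\rangle .\tag{2.1}$$
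Indeed, $a_ugf$ has the integrable derivative $(a_ug'-g\ell_u)f$, and its limits at $\pm\infty$ vanish because $gf$ is integrable.

Thus $\psi\in\mathcal H_d$ implies $\langle\psi,\ell_u\rangle=u_1$. It also implies $\langle w_u,\ell_v\rangle=\langle w_v,\ell_u\rangle$, since for $d=2$ both $\langle w_1,\ell_2\rangle$ and $\langle w_2,\ell_1\rangle$ equal $1-E\,X\psi'\ell_1$.

The map $u\mapsto\ell_u$ is injective, as $\ell_u=0$ makes $a_uf$ constant. Choose an orthonormal basis $e_1,\dots,e_d$ of its range $\mathcal S$. Let $v_i=w_u$ for the $u$ with $\ell_u=e_i$, and let $\kappa_{ij}=\langle v_i,e_j\rangle=\kappa_{ji}$. Define
$$Q^*(x,y)=\tfrac12\sum_i[e_i(x)v_i(y)+v_i(x)e_i(y)]-\tfrac12\sum_{i,j}\kappa_{ij}e_i(x)e_j(y),$$
$$V_d(\psi)=\sum_i\|v_i\|^2-\tfrac12\sum_{i,j}\kappa_{ij}^2 .\tag{2.2}$$
For symmetric $F$ and odd $\psi$, parity reduces (2.2) to
$$V_1=\frac{\operatorname{Var}\psi'(X)}{I_1},\qquad V_2=\frac{\|w_1\|^2}{I_1}+\frac{\|w_2\|^2}{I_2}-\frac{\langle w_1,\ell_2\rangle^2}{I_1I_2}.\tag{2.3}$$

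We need three lemmas. Let $\gamma_u(x)=x+a_u(x)/\sqrt n$, and let $X^u$ be the sample with entries $\gamma_u^{-1}X_i$. A superscript $u$ indicates that a statistic is evaluated at $X^u$. Let $P_u$ be the law of the sample $(\gamma_uX_i)$, so that under $P_u$ the sample $X^u$ has law $P_0$.

Our assumptions make the location (or location-scale) family differentiable in quadratic mean. Therefore
$$\log(dP_u/dP_0)=G_n(\ell_u)-\tfrac12\|\ell_u\|^2+o_p(1),$$
and $P_u$, $P_0$ are mutually contiguous (van der Vaart (1998), Chs. 6 and 7). In particular, a statistic that is $o_p(1)$ or $O_p(1)$ remains so when evaluated at $X^u$.

LEMMA 1. *Fix $u$ and $g\in L_0^2$, and put $\Delta_n(t)=G_n^{tu}(g)-G_n(g)+t\langle g,\ell_u\rangle$. Then $\Delta_n(1)\xrightarrow{p}0$ and $\int_{-1}^1\Delta_n^2\,dt\xrightarrow{p}0$. For every kernel $Q$,*
$$U_n^u(Q)=U_n(Q)-2G_n(Q\ell_u)+\langle Q\ell_u,\ell_u\rangle+o_p(1).\tag{2.4}$$

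PROOF. If $g$ is a constant plus a smooth function with compact support, Taylor's formula and (2.1) give $\sup_{|t|\le1}|\Delta_n(t)|\xrightarrow{p}0$. Such $g$ are dense in $L_0^2$, so it remains to control an approximation error $r\in L_0^2$.

Let $\Lambda_n(t)=dP_{tu}/dP_0$. Subadditivity of squared Hellinger distance gives
$$E(\Lambda_n(t)^{1/2}-\Lambda_n(s)^{1/2})^2\le C(t-s)^2 .$$
By Kolmogorov's criterion, $\Lambda_n^{1/2}$ is tight in $C[-1,1]$, as in Ibragimov and Has'minskii (1981). Its limit is strictly positive, so $\sup_{|t|\le1}1/\Lambda_n(t)=O_p(1)$. On the other hand,
$$E[\Lambda_n(t)G_n^{tu}(r)^2]=\|r\|^2\quad\text{for each }t.$$
Hence $G_n^u(r)^2$ and $\int_{-1}^1 G_n^{tu}(r)^2dt$ are small in probability, uniformly in large $n$, when $\|r\|$ is small. This proves the first two assertions.

If $Q=\sum\lambda_kg_k(x)g_k(y)$ has finite rank, then $U_n(Q)=\sum\lambda_k(G_n(g_k)^2-\overline{g_k^2})$. So (2.4) follows from the first assertion, the law of large numbers and contiguity. The general case follows by approximation, using $E[\Lambda_n(1)U_n^u(Q)^2]\le2\|Q\|^2$. □

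Now put
$$D_n(u)=\sum_i d_n(X_i),\qquad d_n(x)=\gamma_u(\psi(\gamma_u^{-1}x))-\psi(x).$$
For an equivariant estimator, the identity $T_n=\gamma_u(T_n^u)$ reads
$$R_n=D_n(u)+(1+u_2/\sqrt n)R_n^u .\tag{2.5}$$

LEMMA 2. *If $\psi\in\mathcal H_d$, then for each $u$*
$$\sup_{|t|\le1}\left|D_n(tu)-tG_n(w_u)+\tfrac12t^2\langle w_u,\ell_u\rangle\right|\xrightarrow{p}0 .$$

PROOF. The derivative of $\gamma_{tu}(\psi(\gamma_{tu}^{-1}x))$ with respect to $t$ is $n^{-1/2}w_u(\gamma_{tu}^{-1}x)$. Thus $D_n(tu)=\int_0^tG_n^{su}(w_u)\,ds$, and Lemma 1 applies. □

LEMMA 3. *If $R_n=O_p(1)$ along some subsequence for some equivariant $T_n$, then $\psi\in\mathcal H_d$.*

PROOF. We work along the subsequence. By (2.5), $D_n(u)$ is tight. Let $\chi_n$ be the characteristic function of $d_n(X_1)$. There is $\delta>0$ such that $|\chi_n(s)^n-1|\le\frac12$ for $|s|\le\delta$ and all large $n$. Continuity in $s$ gives $\chi_n=\exp(n^{-1}\operatorname{Log}\chi_n^n)$ on this interval, so $|1-\chi_n(s)|\le C/n$. Integrating the real part over $[0,\delta]$ gives
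$$nE\min(1,d_n^2)\le C'.\tag{2.6}$$

First take $a_u=1$ and $h=n^{-1/2}$. Then (2.6) yields
$$E\min\{1,(\psi(X-h)-\psi(X))^2\}\le C''h^2.$$
Let $\psi_M$ be $\psi$ truncated at $\pm M$. Since $f$ is locally bounded below, the difference quotients of $\psi_M$ are bounded in $L^2$ on compact sets. So $\psi_M$ has a locally absolutely continuous version. Fatou's lemma in the last display gives $\|\psi_M'\|^2\le C''$, uniformly in $M$. Letting $M\to\infty$ shows that $\psi$ has a locally absolutely continuous version.

For general $u$ we now have $\sqrt n\,d_n\to w_u$ a.e., and (2.6) gives $w_u\in L^2(F)$. Finally, Lemma 1 and (2.1) give
$$n^{-1/2}D_n(u)\xrightarrow{p}u_1-\langle\psi,\ell_u\rangle=Ew_u .$$
By tightness this limit is zero. □

THEOREM 1. *The pair $(\psi,Q)$ is attainable if and only if $\psi\in\mathcal H_d$ and*
$$2Q\ell_u=w_u\quad\text{for all }u\in\mathbb R^d.\tag{2.7}$$
*For $\psi\in\mathcal H_d$ the kernel $Q^*$ satisfies (2.7), and every kernel satisfying (2.7) has*
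$$2\|Q\|^2=V_d(\psi)+2\|Q-Q^*\|^2 .\tag{2.8}$$

PROOF. Suppose the pair is attainable. Lemma 3 gives $\psi\in\mathcal H_d$. Substituting (2.4) and Lemma 2 in (2.5) shows that $G_n(w_u-2Q\ell_u)$ converges in probability to a constant. This forces (2.7).

Conversely, assume (2.7) and let $\tau_n=\bar\psi+U_n(Q)/n$. By (2.4) and Lemma 2,
$$\epsilon_n(u):=n[\gamma_u(\tau_n^u)-\tau_n]\xrightarrow{p}0\quad\text{for each }u.$$
We convert $\tau_n$ into an exactly equivariant statistic by means of a preliminary estimate, in the spirit of Le Cam's one-step construction.

Let $\hat m,\hat q$ be the sample median and interquartile range, and let $m,q$ be their population values. Put
$$\hat\gamma(x)=\hat m+\hat\sigma(x-m),$$
with $\hat\sigma=\hat q/q$ if $d=2$ and $\hat\sigma=1$ if $d=1$. Then $\hat\gamma=\gamma_{\hat u}$ with $\hat u=O_p(1)$, and $\hat\gamma\circ\gamma_v=\gamma_{\hat u+\hat\sigma v}$. Define $T_n$ to be the lower median of
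$$\gamma_u(\tau_n^u),\qquad u=\hat u+\hat\sigma v,$$
where the sample is held fixed and $v$ is uniform on $[0,1]^d$.

Transforming the sample by a group element $\gamma$ replaces $\hat\gamma$ by $\gamma\circ\hat\gamma$ and leaves each of these samples $X^u$ unchanged. So $T_n$ is equivariant. By Fubini's theorem, for all $M,\eta>0$ the Lebesgue measure of $\{u:|u|\le M,\ |\epsilon_n(u)|>\eta\}$ tends to zero in probability. Since $\hat u=O_p(1)$ and $\hat\sigma\xrightarrow{p}1$, it follows that $n(T_n-\tau_n)\xrightarrow{p}0$.

Direct calculation gives $2Q^*e_i=v_i$ and $2\|Q^*\|^2=V_d$. If $Q$ satisfies (2.7), then $Q-Q^*$ is symmetric and annihilates $\mathcal S$. Every term of $Q^*$ has a factor in $\mathcal S$, so $Q-Q^*$ is orthogonal to $Q^*$. This gives (2.8). □

Theorem 1 also identifies the possible limit laws. We state the case which includes symmetric $F$ with odd $\psi$.

COROLLARY. *Let $d=1$, $\psi\in\mathcal H_1$ and $\kappa_{11}=0$. Given a square summable family $\{\lambda_k\}$ of nonzero reals, let $\lambda^+$ and $-\lambda^-$ be the largest and smallest elements of $\{0\}\cup\{\lambda_k\}$. The $\lambda_k$ are the nonzero eigenvalues of some $Q$ with $(\psi,Q)$ attainable if and only if*
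$$\lambda^+\lambda^-\ge V_1(\psi)/4 .$$

PROOF. By (2.7), $\langle Qe_1,e_1\rangle=0$ and $\|Qe_1\|^2=V_1/4$. Evaluating the nonnegative operator $(\lambda^+-Q)(\lambda^-+Q)$ at $e_1$ gives necessity.

Conversely, the inequality provides a distribution on $\{\lambda^+,0,-\lambda^-\}$ with mean $0$ and variance $V_1/4$. Take a self-adjoint $B$ on a separable Hilbert space, with nonzero eigenvalues $\lambda_k$ and an infinite dimensional null space. That distribution is the spectral measure of a unit vector $z$, so $Bz\perp z$ and $\|Bz\|^2=V_1/4$. Transfer $B$ to $L_0^2$ by a unitary map sending $z$ to $e_1$ and $Bz$ to $v_1/2$. The resulting kernel satisfies (2.7). □

We next drop the assumption of a quadratic expansion. Let $v_i^\perp$ be the component of $v_i$ orthogonal to $\mathcal S$. Let $(Z_i,W_i)_{i\le d}$ be the joint normal limit of $(G_n(e_i),G_n(v_i^\perp))_{i\le d}$. The limit of $U_n(Q^*)$ is then
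$$R^*=\sum_iZ_iW_i+\tfrac12\sum_{i,j}\kappa_{ij}(Z_iZ_j-\delta_{ij}).$$

THEOREM 2. *Equivariant estimators with $R_n=O_p(1)$ exist if and only if $\psi\in\mathcal H_d$. Suppose that $T_n$ is equivariant and $R_n\xrightarrow{d}R$ along a subsequence. Then $R$ is distributed as $R^*+N$, where $Z$ is independent of $(W,N)$. Consequently, for every $c$,*
$$E(R-c)^2=V_d(\psi)+E(N-c)^2\ge V_d(\psi).\tag{2.9}$$
*If $d=1$ and $\kappa_{11}=0$, then moreover*
$$P(|R-c|\le x)\le P(\sqrt{V_1}\,|Z_1Z_2|\le x)\quad\text{for all }c,x,\tag{2.10}$$
*where $Z_1,Z_2$ are independent standard normal variables.*

PROOF. The first statement follows from Lemma 3 and Theorem 1. Let $T_n^*$ attain $(\psi,Q^*)$ with constant zero, and put $N_n=n(T_n-T_n^*)$. Pass to a further subsequence along which $(G_n(e_i),G_n(v_i^\perp),N_n)$ converges jointly to $(Z,W,N)$. Then $R$ is distributed as $R^*+N$.

Equivariance gives $N_n=(1+u_2/\sqrt n)N_n^u$, and Lemma 1 gives $G_n(v_i^\perp)=G_n^u(v_i^\perp)+o_p(1)$. So $(G_n(v_i^\perp),N_n)$ has the same limit under every $P_u$. As in the proof of Hájek's (1970) convolution theorem by Le Cam's third lemma, we obtain
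$$E[\zeta(W,N)e^{t\cdot Z-|t|^2/2}]=E\zeta(W,N)$$
for all bounded continuous $\zeta$ and all $t\in\mathbb R^d$. Uniqueness of Laplace transforms gives the independence.

Thus $E(R^*\mid W,N)=0$, which yields (2.9). Under the last hypothesis $R=Z_1W_1+N$. Given $(W,N)$ this is a shifted centered normal variable, and (2.10) follows from Anderson's (1955) inequality. □

REMARK. The bound $V_1$ vanishes only when $\psi'\equiv1$. So an equivariant estimator can be linear to within $o_p(n^{-1})$ only if it has the influence curve of the mean.

## 3. Second Order Efficiency in Finite Samples.

Equation (2.7) holds exactly for the terms of Hoeffding's (1948) decomposition. This gives an inequality with no error term.

THEOREM 3. *Let $n\ge2$ and let $T$ be equivariant with finite variance, the origin being placed so that $ET=0$. Put $\psi(x)=\sum_iE(T\mid X_i=x)$. Then $\psi\in\mathcal H_d$ and*
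$$\operatorname{Var}T\ \ge\ \frac{\|\psi\|^2}{n}+\frac{V_d(\psi)}{n(n-1)}.\tag{3.1}$$

PROOF. Averaging over permutations preserves $\psi$ and does not increase the variance, so assume that $T$ is symmetric. Define the kernel $Q$ by
$$E(T\mid X_1,X_2)=\frac{\psi(X_1)+\psi(X_2)}n+\frac{2Q(X_1,X_2)}{n(n-1)}.$$
Orthogonality of the Hoeffding components gives
$$\operatorname{Var}T\ge\frac{\|\psi\|^2}{n}+\frac{2\|Q\|^2}{n(n-1)}.$$
By (2.8) it is enough to prove that $\psi\in\mathcal H_d$ and that (2.7) holds.

Let $g$ be either $1$ or a smooth function with compact support. Let $\rho$ be bounded and smooth with bounded derivative. Apply the map $x\mapsto x+ta_u(x)$ to the sample and differentiate $E\rho(T)g(X_1)$ at $t=0$ in two ways, by equivariance and through the density. Letting $\rho$ tend to the identity with $|\rho(x)|\le|x|$ and $|\rho'|\le1$, we obtain
$$E[a_u(T)g(X_1)]+E[Ta_u(X_1)g'(X_1)]=\sum_iE[Tg(X_1)\ell_u(X_i)].$$
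The choice $g=1$ gives $\langle\psi,\ell_u\rangle=u_1$. Hence each term on the right with $i\ge2$ equals
$$\frac{u_1Eg}n+\frac{2\langle Q\ell_u,g\rangle}{n(n-1)}.$$
Multiplying by $n$ and collecting terms, we get
$$-\int\psi\,(a_ugf)'\,dx=\int(u_1+u_2\psi-2Q\ell_u)\,gf\,dx .$$
By approximation this extends to all compactly supported, absolutely continuous $g$ with square integrable derivative. In particular it holds when $gf$ is any smooth function with compact support. Taking $a_u=1$ shows that $\psi$ is locally absolutely continuous with $\psi'=1-2Q\ell_1$. General $u$ then gives $w_u=2Q\ell_u\in L_0^2$. □

Equality holds in (3.1) for $d=1$, $F$ normal, and $T$ equal to the sample mean plus a multiple of the centered sample variance.

Since $\langle\psi,\ell_1\rangle=1$, every translation equivariant estimator satisfies
$$n\operatorname{Var}T\ \ge\ \frac1{I_1}+\inf_{\psi\in\mathcal H_1}\left\{\|\psi-\ell_1/I_1\|^2+\frac{V_1(\psi)}{n-1}\right\}.\tag{3.2}$$
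If $\ell_1/I_1\in\mathcal H_1$, then $n-1$ times the infimum tends to $V_1(\ell_1/I_1)$. Indeed, near-minimizers converge in norm to $\ell_1/I_1$, and their derivatives are bounded in norm because $V_1\ge\|w_1\|^2/(2I_1)$. The derivatives therefore converge weakly, and $V_1$ is weakly lower semicontinuous in $w_1$. The limit is
$$V_1(\ell_1/I_1)=\frac{\Gamma^2}{I_1}+\frac{(E\ell_1\ell_1')^2}{2I_1^4},$$
where $\Gamma$ is Efron's statistical curvature. Thus (3.2) is a finite sample inequality which recovers the curvature term of Rao and Efron together with the Bhattacharyya term. It remains informative when the score is not smooth.

EXAMPLE. Let $f(x)=\frac12e^{-|x|}$. Replacing $T(X)$ by $[T(X)-T(-X)]/2$, we may assume that $\psi$ is odd. Define $b>0$ by $b(b+1)=n-1$, and put
$$\eta(x)=\operatorname{sgn}(x)(1-e^{-b|x|}),\qquad [\psi,\eta]=E\psi\eta+E\psi'\eta'/(n-1).$$
Integration by parts gives $[\psi,\eta]=\langle\psi,\ell_1\rangle=1$ and $[\eta,\eta]=b/(b+1)$. By (3.1) and the Schwarz inequality,
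$$n\operatorname{Var}T\ \ge\ [\psi,\psi]-\frac1{n-1}\ \ge\ 1+\frac{2}{1+\sqrt{4n-3}},\qquad n\ge2 .$$

## 4. L- and M-Statistics.

**4.1. Distance from the bound.** In this section $F$ is symmetric about $0$, $\psi\in\mathcal H_1$ is odd, and $w=w_1$. The variables $Z_1,Z_2$ are independent standard normal.

THEOREM 4. *Let $\tilde T_n=\bar\varphi+o_p(n^{-1/2})$ with $\varphi\in L_0^2$ odd, and let $T_n=\tilde T_n+n^{-1}\sum\psi(X_i-\tilde T_n)$. Then*
$$R_n=G_n(\varphi)G_n(w)+o_p(1)\xrightarrow{d}\|\varphi\|\,\|w\|\,Z_1Z_2 .\tag{4.1}$$
*The same holds with $\varphi=\psi$ for any M-estimator $T_n=O_p(n^{-1/2})$ satisfying $\sum\psi(X_i-T_n)=o_p(1)$.*

PROOF. We have $R_n=D_n(\sqrt n\,\tilde T_n)$. Since $w$ is even, $\langle w,\ell_1\rangle=\langle w,\varphi\rangle=0$, and Lemma 2 gives (4.1). For the M-estimator, $R_n=D_n(\sqrt n\,T_n)+o_p(1)=O_p(1)$. Hence $\sqrt n\,T_n=G_n(\psi)+o_p(1)$, and the same argument applies. □

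REMARKS. (i) The M-estimator has second order variance $I_1\|\psi\|^2V_1$. So when $V_1>0$, its second order efficiency in Boos's sense equals its ordinary efficiency. The bound is attained by one step from an efficient start, $\varphi=\ell_1/I_1$, and is lost on iterating to the root unless $\psi=\ell_1/I_1$. The one-step estimator may be truncated to lie within $n^{-3/4}$ of the M-estimator without changing (4.1).

(ii) Theorem 4 covers the Hubers, which Boos's Theorem 4 does not.

(iii) No L-statistic covered by Boos's Theorem 3, other than the mean, has kernel $Q^*$. For a smooth $\eta$ with compact support, his kernel satisfies
$$\langle Q_L(\eta'/f),\eta'/f\rangle=-\tfrac12\int\eta^2J'(F)\,dx .$$
If $J$ is not constant, there are infinitely many $\eta$ with disjoint supports making this nonzero, and they are mutually orthogonal for the form. So $Q_L$ has infinite rank, while $Q^*$ has rank at most $2d$.

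**4.2. Hubers, trimmed means and the choice of scale.** Assume now that $I_2<\infty$ as well. Fix $k>0$, and put $\alpha=F(-k)$, $\beta=1-2\alpha$ and $f_k=f(k)$. Let
$$\psi(x)=\frac{\max(-k,\min(k,x))}\beta,\qquad \varphi(x)=\frac{\operatorname{sgn}(x)1\{|x|>k\}}{2f_k},\qquad h=\varphi-\psi .$$
Then $w=1-1\{|x|\le k\}/\beta$, $w_2=2kf_k\varphi/\beta$ and $\langle w,\ell_2\rangle=2kf_k/\beta$. Formula (2.3) becomes
$$V_1=\frac{2\alpha}{\beta I_1},\qquad V_2=V_1+\frac{k^2}{\beta^2I_2}\left(2\alpha-\frac{4f_k^2}{I_1}\right).\tag{4.2}$$

Let $r=[n\alpha]$, $Y^-=X_{(r+1)}$ and $Y^+=X_{(n-r)}$. Let $L_n$ be the average of $X_{(r+1)},\dots,X_{(n-r)}$, and put $C_n=(Y^+-Y^-)/2$. The Huber $H_n$ with clipping point $S_n$ is a root of $\Psi_n(t,S_n)=0$, where
$$\Psi_n(t,c)=\frac1n\sum_i\max(-c,\min(c,X_i-t))=c-\int_{t-c}^{t+c}F_n(x)\,dx .\tag{4.3}$$
We consider scale estimates of the form
$$S_n=k+\frac{\beta}{2f_k}\bar s+o_p(n^{-1/2}),\qquad s\in L_0^2\text{ even}.\tag{4.4}$$
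The usual linearization of sample quantiles shows that $C_n$ satisfies (4.4) with $s=w$, and that $(Y^++Y^-)/2=\bar\varphi+o_p(n^{-1/2})$.

THEOREM 5. (i) *Under (4.4),*
$$n(H_n-\bar\psi)=G_n(\psi)G_n(w)+G_n(h)G_n(s)+o_p(1).\tag{4.5}$$

(ii) *If $S_n=C_n$, then*
$$n^{5/4}(L_n-H_n)\xrightarrow{d}\beta^{-1}(2f_k/3)^{1/2}\|h\|^{3/2}\,|Z_1|^{3/2}Z_2 .\tag{4.6}$$
*Consequently $n(L_n-\bar\psi)=G_n(\varphi)G_n(w)+o_p(1)$, with limiting variance $V_\alpha=\alpha^2/(\beta f_k^2)$.*

(iii) *Among translation invariant, scale equivariant $S_n$ satisfying (4.4), the smallest limiting variance in (4.5) is attained and equals*
$$V_\alpha-\frac{\alpha^2}{4f_k^4\|h\|^2}\left(1-\frac{2kf_k}\beta\right)^2\left(\frac{2\alpha}\beta-\frac{4k^2f_k^2}{\beta^2I_2}\right).\tag{4.7}$$
*It is strictly less than $V_\alpha$ whenever $2kf_k\ne\beta$. This includes every unimodal $f$ that is not constant on $[-k,k]$.*

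PROOF. (i) Split $F_n$ in (4.3) into $F$ and $F_n-F$. Use symmetry and continuity of $f$ for the first part, and asymptotic equicontinuity of the empirical process at $\pm k$ for the second. Uniformly for $t$ and $c-k$ of order $n^{-1/2}$, we get
$$\Psi_n(t,c)=\beta\bar\psi-t[\beta-\beta\bar w+2f_k(c-k)]+2f_k(c-k)\bar\varphi+o_p(n^{-1}).$$
Monotonicity in $t$ gives $H_n=O_p(n^{-1/2})$. Hence
$$H_n(1-\bar w+\bar s)=\bar\psi+\bar s\bar\varphi+o_p(n^{-1}),$$
which is (4.5).

(ii) Put $\mu=(Y^++Y^-)/2$, $\delta=H_n-\mu$ and $\beta_n=1-2r/n$. We have exactly $\Psi_n(\mu,C_n)=\beta_n(L_n-\mu)$. Subtracting $\Psi_n(H_n,C_n)=0$ and using (4.3),
$$\beta_n(L_n-H_n)=\int_0^\delta[F_n(Y^++y)-F_n(Y^-+y)-\beta_n]\,dy .\tag{4.8}$$
Here $\sqrt n\,\delta=-G_n(h)+o_p(1)$, and $\beta_n=F_n(Y^+)-F_n(Y^-)+1/n$ almost surely.

Since $I_1<\infty$, the derivative $f'$ is locally square integrable. So $f(\pm k+y)=f_k+o(|y|^{1/2})$, and uniformly for $|y|\le|\delta|$,
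$$F(Y^++y)-F(Y^+)-F(Y^-+y)+F(Y^-)=o_p(n^{-3/4}).$$

Now consider the local processes, familiar from Kiefer (1967),
$$\xi_n^\pm(y)=n^{3/4}\big[(F_n-F)(\pm k+y/\sqrt n)-(F_n-F)(\pm k)\big].$$
They converge weakly on compact sets to independent two-sided Brownian motions $\xi^\pm$ with variance parameter $f_k$. The convergence is joint with that of any finite family $G_n(g)$, and the two limits are independent. This follows from the Lindeberg theorem and the usual moment criterion for tightness, the covariances with $G_n(g)$ tending to zero by the Schwarz inequality.

Let $(y^\pm,D)$ denote the limit of $\sqrt n\,(Y^\pm\mp k,\ \delta)$. By (4.8), $n^{5/4}\beta_n(L_n-H_n)$ converges in distribution to
$$\int_0^D[\xi^+(y^++y)-\xi^+(y^+)-\xi^-(y^-+y)+\xi^-(y^-)]\,dy .$$
Given $(y^\pm,D)$, this is centered normal with variance $2f_k|D|^3/3$. Since $D$ is $N(0,\|h\|^2)$, (4.6) follows. The expansion of $L_n$ is then (4.5) with $s=w$, and $\|\varphi\|^2\|w\|^2=V_\alpha$.

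(iii) As $\psi,h$ are odd and $w,s$ are even, the limiting variance in (4.5) is
$$\|\psi\|^2\|w\|^2+2\langle h,\psi\rangle\langle s,w\rangle+\|h\|^2\|s\|^2 .\tag{4.9}$$
Scale equivariance and Lemma 1 give $\langle s,\ell_2\rangle=2kf_k/\beta=\langle w,\ell_2\rangle$. Let $w^\perp$ be the component of $w$ orthogonal to $\ell_2$. Under this constraint, (4.9) is minimized by
$$s=(w-w^\perp)+\rho w^\perp,\qquad \rho=-\langle h,\psi\rangle/\|h\|^2 .$$
The gain over $s=w$ is
$$\|h\|^2(1-\rho)^2\|w^\perp\|^2=\frac{\langle h,\varphi\rangle^2\|w^\perp\|^2}{\|h\|^2}.$$
Since $\langle h,\varphi\rangle=\alpha(1-2kf_k/\beta)/(2f_k^2)$, this gives (4.7).

For attainment, take the median used in the proof of Theorem 1, with $d=2$, of the quantities $(1+u_2/\sqrt n)\,k\exp(\bar\ell_2^{\,u}/I_2)$. By Lemma 1 the result is a translation invariant, scale equivariant estimate
$$\hat S_n=k(1+\bar\ell_2/I_2)+o_p(n^{-1/2}).$$
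Then $S_n=C_n^{\rho}\hat S_n^{1-\rho}$ has the required $s$.

Finally, $w^\perp=0$ would make $x\ell_1(x)$ constant on $(0,k)$. Then $f$ would be a multiple of a power of $x$ there. Being positive and continuous at $0$, it would be constant, so that $2kf_k=\beta$. □

**4.3. Comparison with Boos's tables.** Theorems 4 and 5 explain two features of those tables.

First, the trimmed mean agrees to second order with one Huber step from $(Y^++Y^-)/2$. It therefore beats the fixed scale Huber exactly when this average of two quantiles has the smaller *first* order variance, that is, when $\|\varphi\|<\|\psi\|$.

Second, in all four tables the columns for the trimmed mean and for the Huber with interquartile scale meet near $\alpha=\frac14$. At that value the interquartile scale is $C_n$, and by (4.6) the two estimators are equivalent to second order.

Table 1 adds (4.2) and (4.7) to some of Boos's values. In these cases the Huber with the best scale comes within about 5% of the bound for all location-scale equivariant estimators.

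TABLE 1. Second order variances. Starred columns are from Boos (1977).

| $F$ | $k$ | $V_1$ | Huber, fixed scale* | $V_2$ | Huber, best scale | Trimmed mean* | Huber, interquartile scale* |
|---|---|---|---|---|---|---|---|
| normal | 1.0 | 0.465 | 0.515 | 0.554 | 0.568 | 0.630 | 0.772 |
| normal | 1.5 | 0.154 | 0.160 | 0.254 | 0.255 | 0.307 | 0.477 |
| $t_3$ | 1.0 | 0.963 | 0.976 | 1.326 | 1.329 | 1.468 | 1.534 |
| $t_3$ | 1.5 | 0.450 | 0.474 | 0.997 | 1.000 | 1.199 | 1.227 |
| double exponential | 1.0 | 0.582 | 0.770 | 1.164 | 1.224 | 1.582 | 1.641 |
| double exponential | 1.5 | 0.287 | 0.421 | 0.933 | 0.970 | 1.287 | 1.393 |

The bound also exposes a numerical slip. For $t_3$ and $k=0.5$, Boos lists 2.923 for the Huber with interquartile scale, which is below $V_2=2.933$. Formula (4.9) gives 3.077. The printed value results if the covariance of $1\{|X|\le k\}$ and $1\{|X|\le F^{-1}(\frac34)\}$ is taken to be $\alpha$, whereas it is $\min(\alpha,\frac12-\alpha)$. The rows quoted in Table 1 have $\alpha<\frac14$ and are unaffected.
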